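# Masked-OMP: The Cost of Hiding the Sparse Basis from the Clients in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPriFed-OMP algorithm of Mulay and Lin recovers the support of a sparse linear model in $p$ dimensions from noisy sums over about $\sqrt p$ clients. Its server keeps the fitted coefficients, but tells the clients which features it has selected. We ask how many clients are needed to keep the selected features secret as well. Let $\Lambda$ bound the factor by which a client's queries improve its guesses about the data, and let $d$ be the average degree of the queries. For fixed sparsity, signal strength and privacy level, we prove that the optimal number of clients is $\max\{\sqrt p,\ p/\sqrt{d\Lambda}\}$, up to a factor $p^{o(1)}$. Thus, with correlations or gradients, secrecy raises the cost from $\sqrt p$ to $p$, however many adaptive rounds are used. With unrestricted queries, $\tilde O(\sqrt p)$ clients suffice, because the noise that protects a client can be reused as a one-time pad that protects the server. This construction has exponentially long messages. It queries each client at most twice, and we show that once is not enough.

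## 1 Introduction

In many high-dimensional studies, the main finding is a short list of relevant features, such as a panel of genetic markers. In federated learning with differential privacy (DP), a server must find this list from records that stay with the clients. Mulay and Lin (2024) do so by running Orthogonal Matching Pursuit (OMP) on securely aggregated sums with Gaussian noise. Under the Restricted Isometry Property (RIP), their sample requirement grows as $\sqrt p$, up to logarithms.

They give two algorithms. SPriFed-OMP-GRAD sends the current model to the clients, whereas SPriFed-OMP keeps it at the server. However, after selecting feature $k$, SPriFed-OMP asks for the correlations of column $k$ with all other columns. The clients therefore learn the basis as it is built, even if no sum is returned to them. The server could conceal its choices by asking for the whole Gram matrix, but this takes about $p$ clients. *Must a server that uses only $\sqrt p$ clients disclose the basis?*

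In this work, we show that the answer depends on what the clients are asked to compute. We measure disclosure by a leakage factor $\Lambda$, where a constant means near secrecy and announcing a feature costs a factor of order $p$. We measure queries by their average degree $d$, which is $2$ for correlations and never exceeds $p$. The optimal number of clients is

$$
n^*=p^{\pm o(1)}\max\Big\{\sqrt p,\ \frac{p}{\sqrt{d\Lambda}}\Big\}. \tag{1}
$$

For queries of bounded degree, (1) shows that the disclosure in SPriFed-OMP is unavoidable, and that hiding a feature among decoys is the best remedy. For queries of high degree, one can do much better. A noisy answer is a random vector that the server knows and the client does not. Our algorithm, *Masked-OMP*, uses it to build a second query that looks like a random polynomial, yet correlates with the desired feature at the client's own record.

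The lower bound holds for fully adaptive protocols that reuse their clients. Its main tool is a hybrid argument for adaptive Gaussian sums (Lemma 7).

### 1.1 Related Work

**Lower bounds for noisy aggregation:** The closest result is the $\Omega(\sqrt p)$ bound of Asi et al. (2026) for selection with adaptive Gaussian sums. The first term of (1) is the same barrier, and our contribution is the second. Their proof reveals each client's noisy summand to the server. Section 6 explains why that relaxation cannot give (1). Our use of hybrids and Bessel's inequality follows Cheu and Ullman (2021), whose bounds concern pan-private algorithms and do not cover adaptive reuse of clients.

**Non-interactive sparse regression:** Zhu et al. (2023) and Zhang et al. (2026) leave a gap of $\sqrt p$ between upper and lower bounds for one-round protocols, in the local and shuffle models respectively. One-round protocols have $\Lambda=1$. For Gaussian aggregation, our bound therefore shows that the larger dependence, linear in $p$, is the correct one. We make no claim about general shuffle protocols.

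**Privacy of the learner:** Tsitsiklis et al. (2021), Xu et al. (2021), and Canetti and Karchmer (2021) hide a learner's target from an observer of its queries, without a DP constraint on the data. Decoys are a standard device in that setting. Our pad draws on oblivious transfer from noisy channels (Crépeau and Kilian, 1988), on shifting a random set by a secret index (Chor et al., 1998), and on retrieval with a precomputed hint (Corrigan-Gibbs and Kogan, 2020). General secure computation can hide the queries and also remove the $\sqrt p$ barrier. Like Mulay and Lin, we allow only noisy sums.

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state its guarantees and the matching lower bound, which Section 6 outlines. The appendices complete the proofs.

## 2 System Model

Client $i\in[n]$ holds one record $z_i=(x_i,y_i)\in[-B,B]^{p+1}$. The data satisfy $y=X\alpha_*+\epsilon$, where $\alpha_*$ has support $S_*$ of size $s$. Write $\Sigma=X^TX/n$ and $\gamma=X^Ty/n$. A dataset is *admissible* if it meets the following two assumptions, which follow the recovery conditions of Mulay and Lin.

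**Assumption 1 [RIP].** Every principal submatrix of $\Sigma$ of size $s+1$ has its eigenvalues in $[1-\zeta,1+\zeta]$, where $\zeta=1/(4(1+\sqrt s))$.

**Assumption 2 [Signal strength].** We have $\min_{j\in S_*}|\alpha_{*j}|\ge a$ and $\|\epsilon\|_2\le a\sqrt n/20$.

Throughout, $s,a,B$ are fixed, $p$ is sufficiently large, and $\log^2p\le n\le p^2$. The privacy parameter is $\mu\in(0,1]$, and $r=\mu/2$.

**Definition 2.1 [Noisy-sum protocol].** In each of a fixed, arbitrary number of rounds $t$, the server sends client $i$ a query $f_{t,i}:[-B,B]^{p+1}\to\mathbb R^{D_t}$. The queries may depend on the server's coins and on earlier answers. The server alone receives

$$
Z_t=\sum_i f_{t,i}(z_i)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I).
$$

In every run, each client's queries must satisfy $\sum_t\sup_z\|f_{t,i}(z)\|^2\le r^2$. We write $F_i=(f_{t,i})_t$. The protocol is *successful* if it outputs $S_*$ with probability at least $2/3$ on every admissible dataset. It is *single-query* if each client receives at most one nonzero query.

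This is the NOISY-SMPC primitive of Mulay and Lin, extended to arbitrary functions that may differ between clients.

**Definition 2.2 [Leakage].** Let $V_i$ be the messages sent to client $i$. The protocol has leakage at most $\Lambda\ge1$ if for each $i$ there is a probability law $R_i$ such that

$$
\Pr[V_i\in E]\le\Lambda R_i(E)+p^{-2}
$$

for every admissible dataset and every event $E$.

This is an approximate form of maximal leakage (Issa et al., 2020). Whatever a client already knows about the data, including its own record, $V_i$ raises its best chance of guessing a basis element from $\pi$ to at most $\Lambda\pi+p^{-2}$.

**Definition 2.3 [Average degree].** A *cube* of records is obtained by fixing $y$ and two values, possibly equal, for each feature. Let $z$ be uniform on the cube, and let $z^{\oplus l}$ be $z$ with feature $l$ switched. The protocol has average degree at most $d$ if, for every run, client and cube,

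$$
\frac14\sum_{l=1}^p\mathbb E\|F_i(z)-F_i(z^{\oplus l})\|^2\le d\,r^2 .
$$

The left side is the total influence of $F_i$, which equals $\sum_A|A|\,\|\widehat F_i(A)\|^2$ by Parseval's identity. So the condition holds if each output coordinate is a polynomial of degree $d$ in the features, or depends on at most $d$ of them. Correlations have $d=2$, gradients with a clipped $s$-sparse residual have $d\le s+1$, and every protocol has $d\le p$.

## 3 The *Masked-OMP* Algorithm

OMP needs only $\gamma$ and the columns of $\Sigma$ that it has selected. The task is therefore to estimate a column $\Sigma_{\cdot k}$ without naming $k$. Fix $1\le K\le p$, and cover $[p]$ by $\lceil p/K\rceil$ blocks of size $K$.

**Algorithm 1: Masked-OMP**

1. Draw disjoint random groups of clients, numbered $0,\dots,s-1$, each of size $n_0=\lfloor n/s\rfloor$. Set $S=\emptyset$.
2. Send group $0$ the query $r\,yx/(B^2\sqrt p)$. Multiply the answer by $B^2\sqrt p/(rn_0)$ to obtain $\hat\gamma$.
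3. For $t=1,\dots,s$:
   - Compute $\hat c=\hat\gamma-\hat\Sigma_{\cdot S}\hat\Sigma_{SS}^{-1}\hat\gamma_S$, and add $k=\arg\max_{j\notin S}|\hat c_j|$ to $S$.
   - If $t<s$, take a block $\mathcal K\ni k$ and obtain $\hat\Sigma_{\cdot k}$ from group $t$ by DECOY or PAD.
4. Return $S$.

**Hiding among decoys:** DECOY sends the query $r(B^2\sqrt{pK})^{-1}(x_lx_j)_{l\in\mathcal K,\,j\in[p]}$. The server keeps the entries with $l=k$ and multiplies them by $B^2\sqrt{pK}/(rn_0)$. The decoys increase the noise by a factor $\sqrt K$.

### 3.1 Reusing the privacy noise as a pad

PAD reduces that factor to about $\sqrt{K/h}$ by using polynomials of degree $h$. Let $\lambda=\mu/(10\sqrt{\log p})$, and let $h$ be an integer with $\lambda^{-2}\le h\le K/2$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. With $N$ standard normal, put

$$
\theta=\frac{\lambda\sqrt{h(K-h+1)}}{K},\qquad \kappa=\mathbb E\operatorname{clip}(N+\theta).
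$$

For $b\in\{\pm1\}^{\mathcal K}$ and $A\subseteq\mathcal K$, write $b_A=\prod_{l\in A}b_l$.

**Algorithm 2: PAD.** Run steps 1–4 in parallel, independently for each client $i$ in the group.

1. Draw $\upsilon$ uniformly from $[-B,B]$, and define $b_l(x)=\operatorname{sign}(x_l-\upsilon)\in\{\pm1\}$ for $l\in\mathcal K$.
2. *First query.* In coordinates reserved for client $i$, ask for $\lambda\binom K{h-1}^{-1/2}(b_A(x))_{|A|=h-1}$. Call the answer $(Z_A)$.
3. *Mask.* For each $J\subseteq\mathcal K$ of size $h$, set $G_J=Z_{J\setminus\{k\}}$ if $k\in J$, and draw $G_J\sim\mathcal N(0,1)$ otherwise. Let
$$q(b)=\binom Kh^{-1/2}\sum_JG_Jb_J,\qquad \bar q=\operatorname{clip}(q).$$
Call $G$ *smooth* if $\sum_l(\bar q(b)-\bar q(b^{\oplus l}))^2\le132h$ for all $b$.
4. *Second query.* Send $G$. In $p$ coordinates common to the group, ask for $r\,\bar q(b(x))\,x/(2B\sqrt p)$ if $G$ is smooth, and for $0$ otherwise.
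5. Return the second answer multiplied by $2B^2\sqrt p/(r\kappa n_0)$.

To see why this works, let $b=b(x_i)$. The mask is a standard Gaussian vector plus a shift with entries $\lambda\binom K{h-1}^{-1/2}b_{J\setminus\{k\}}\mathbf 1\{k\in J\}$. The shift has norm at most $\lambda$, so it is hard to detect. However, $b_{J\setminus\{k\}}b_J=b_k$ for each of the $\binom{K-1}{h-1}$ sets containing $k$. At the client's own record, these terms add up to give

$$
q(b(x_i))\sim\mathcal N(\theta\,b_k(x_i),\,1). \tag{2}
$$

The client thus obtains a noisy copy of its $k$-th feature without being told $k$.

## 4 Privacy Analysis

We use the following standard fact here and in the lower bound.

**Lemma 1 [Gaussian change of measure].** *Let $\xi=(\xi_t)$ be standard Gaussian vectors, each independent of the past. Let $c=(c_t)$ be predictable, with $\|c\|\le\ell$. Put $\mathcal E=\exp(\langle c,\xi\rangle-\|c\|^2/2)$. For $\nu\ge1$, $t>0$ and any random variable $Y\in[0,M]$:*

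*(a) $\mathbb E\mathcal E^\nu\le e^{\nu(\nu-1)\ell^2/2}$;*

*(b) $\mathbb E[\mathcal E\,\mathbf 1\{\mathcal E>e^{\ell^2/2+\ell t}\}]\le e^{-t^2/2}$;*

*(c) $\mathbb E[\mathcal EY]\le e^{\ell^2/2+\ell t}\,\mathbb EY+Me^{-t^2/2}$.*

*Proof.* The exponential martingale of $\nu c$ has mean one, which gives (a). Markov's inequality with $\nu=1+t/\ell$ gives (b). Splitting on the event in (b) gives (c). ∎

**Theorem 2 [Privacy of the clients and of the server].** *Every noisy-sum protocol is $\mu$-Gaussian differentially private ($\mu$-GDP). Masked-OMP is such a protocol, and:*

1. *With DECOY, it is single-query, with average degree at most $2$ and leakage at most $\lceil p/K\rceil$.*
2. *With PAD, it has average degree at most $18h$ and leakage at most $2\lceil p/K\rceil$.*

*Proof.* Replacing $z_i$ shifts round $t$ by at most $2\sup_z\|f_{t,i}(z)\|$. Fully adaptive composition of $\mu_t$-GDP steps with $\sum_t\mu_t^2\le\mu^2$ is $\mu$-GDP (Dong et al., 2022; Smith and Thakurta, 2022). In Masked-OMP, a client receives at most one query of norm at most $r$, or two of norm at most $r/2$.

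*Degree.* Only PAD needs an argument. Its first query has total influence at most $h\lambda^2\le hr^2/4$. Switching feature $l$ changes at most the bit $b_l$. It therefore changes the second query by at most $\frac r2|\bar q(b)-\bar q(b^{\oplus l})|+r/\sqrt p$, where the first term is absent if $l\notin\mathcal K$. By smoothness, the second query has total influence at most $(16.5h+0.5)r^2$. The sum is at most $18hr^2$.

*Leakage.* With PAD, $V_i$ is determined by the group number $t$, the threshold $\upsilon$, the block $\mathcal K$ and the mask $G$. The law of $(t,\upsilon)$ does not depend on the data. Given everything before the first query, $G$ is a standard Gaussian vector $g$ shifted by at most $\lambda$. Lemma 1(c), with parameter $2\sqrt{\log p}$, gives

$$
\Pr[V_i\in E]\le2\Pr[(t,\upsilon,\mathcal K,g)\in E]+p^{-2}\le2\sum_{\mathcal K'}\Pr[(t,\upsilon,\mathcal K',g)\in E]+p^{-2}.
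$$

Take $R_i$ to be the law with a uniform block and a standard Gaussian mask. With DECOY there is no mask, and the factor $2$ is not needed. ∎

*Remark (Distributed noise):* If the clients generate the noise in shares, the noise in client $i$'s reserved coordinates must come from the other clients. The proof is then unchanged when $V_i$ also includes that client's shares. The guarantee concerns a single client and does not cover coalitions.

## 5 Accuracy and Optimality of *Masked-OMP*

**Theorem 3 [Sparse recovery].** *There is a constant $C_0=C_0(s,a,B)$ such that Masked-OMP outputs $S_*$ with probability at least $1-1/p$ on every admissible dataset, provided that:*

1. *with DECOY, $n\ge C_0\,\mu^{-1}\sqrt{pK\log p}$;*
2. *with PAD, $n\ge C_0\,\mu^{-2}(\log p)^{3/2}\sqrt{pK/h}$.*

In particular, $K=p$ and $h=\lfloor p/2\rfloor$ give leakage $2$ with $\tilde O(\sqrt p/\mu^2)$ clients.

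For the converse, define $\Gamma=e^{\mu\sqrt{\log p}}\log p=p^{o(1)}$.

**Theorem 4 [Cost of hiding the basis].** *Suppose that $s\ge2$, $B\ge2$ and $a\le\zeta/(2s)$. For an absolute constant $C$, every successful protocol with average degree at most $d$ and leakage at most $\Lambda$ satisfies*

$$
n\ \ge\ \frac{1}{\mu\,\Gamma^{C}}\max\Big\{\sqrt p,\ \frac p{\sqrt{d\Lambda}}\Big\}.
$$

*For single-query protocols of any degree, the same bound holds with $d$ replaced by $1$.*

*Remark (An explicit attack):* The hard instances are noiseless, and one basis element is uniform over at least $p/3$ positions. A client guesses a feature with probability proportional to its influence on the queries received. We show that some client is right with probability at least $p/(\Gamma^Cn^2\mu^2d)$. With $p^{1/2+o(1)}$ clients and bounded degree, this is $p^{-o(1)}$, compared with $O(1/p)$ for a blind guess.

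**Corollary 5 [Optimal number of clients].** *Fix $\mu$, and fix $s,a,B$ as in Theorem 4. For $2\le d\le p$ and $\Lambda\ge2$, the least $n$ that admits a successful protocol with average degree at most $d$ and leakage at most $\Lambda$ is given by (1). For single-query protocols, it is $p^{\pm o(1)}\max\{\sqrt p,\ p/\sqrt\Lambda\}$ for every such $d$.*

*Proof.* Theorem 4 gives the lower bounds. Take $K=\lceil p/\lfloor\Lambda/2\rfloor\rceil$ and $h=\min\{\lfloor d/18\rfloor,\lfloor K/2\rfloor\}$. If $h\ge\lambda^{-2}$, use PAD. Otherwise $\min\{d,K\}=O(\log p)$, and we use DECOY. In both cases, $\tilde O(\sqrt{pK/\min\{d,K\}})$ clients suffice. For single-query protocols, always use DECOY. ∎

The extreme cases are as follows, up to factors $p^{o(1)}$.

| Protocols allowed | Basis may be disclosed | Basis hidden ($\Lambda=2$) |
|---|---|---|
| Bounded degree, any number of queries per client | $\sqrt p$ | $p$ |
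| Any degree, one query per client | $\sqrt p$ | $p$ |
| Any degree, two or more queries per client | $\sqrt p$ | $\sqrt p$ |

When $\mu\asymp1/\sqrt{\log p}$, which corresponds to $(O(1),1/\mathrm{poly}(p))$-DP, Theorems 3 and 4 match up to powers of $\log p$.

## 6 Proof Sketch of Theorems 3 and 4

Theorem 3 follows from (2), concentration, and the stability of OMP under small entrywise errors (Appendix A).

For Theorem 4, we plant two features. The first, $k$, is correlated with the response and is easy to find. The second is independent of the response and shows up only through its dependence on the first. We prove that finding it requires feature $k$ to have influence about $p/n^2$ on the queries. Since the total influence is at most $dr^2$, this exposes $k$.

One cannot prove this by revealing the clients' noisy summands. A server that saw them could obtain every row with noise variance $O(p/n)$ per entry, for fixed $\mu$. Averaging products would then estimate all of $\Sigma$ and $\gamma$ in one round from $\tilde O(p^{2/3})$ clients, with no leakage.

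Instead, we move all clients continuously from a null distribution to the planted one. The difficulty is that we can bound each client's effect only under the null, while adaptivity may amplify it along the way. We therefore discount runs in which a noisy measurement of the average effect is large. Gaussian concentration controls the remaining runs pointwise, and the discarded mass needs to be bounded only under the null. Appendix B gives the full proof.

## 7 Conclusion

We determined, up to a factor $p^{o(1)}$, how many clients a server needs to recover a sparse basis from noisy sums while limiting what each client learns. Low-degree protocols reach $\sqrt p$ clients only by disclosure, whereas high-degree protocols can avoid it by reusing the privacy noise. PAD sends $\binom Kh$ numbers per client, so it is a possibility result. Whether polynomial-length messages can achieve the same effect remains open, as does the optimal dependence on $s$.

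## References

- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- R. Canetti, A. Karchmer (2021). Covert learning: How to learn with an untrusted intermediary. *TCC*.
- A. Cheu, J. Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.
- B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan (1998). Private information retrieval. *J. ACM*.
- H. Corrigan-Gibbs, D. Kogan (2020). Private information retrieval with sublinear online time. *EUROCRYPT*.
- C. Crépeau, J. Kilian (1988). Achieving oblivious transfer using weakened security assumptions. *FOCS*.
- J. Dong, A. Roth, W. Su (2022). Gaussian differential privacy. *J. R. Stat. Soc. B*.
- I. Issa, A. Wagner, S. Kamath (2020). An operational approach to information leakage. *IEEE Trans. Inf. Theory*.
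- B. Maurey (1991). Some deviation inequalities. *Geom. Funct. Anal.*
- A. K. Mulay, X. Lin (2024). SPriFed-OMP: A differentially private federated learning algorithm for sparse basis recovery. arXiv:2402.19016.
- A. Smith, A. Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.
- J. Tsitsiklis, K. Xu, Z. Xu (2021). Private sequential learning. *Operations Research*.
- J. Wang, B. Shim (2012). On the recovery limit of sparse signals using orthogonal matching pursuit. *IEEE Trans. Signal Process.*
- J. Xu, K. Xu, D. Yang (2021). Learner-private convex optimization. *ICML*.
- Y. Zhang, J. Tuo, M. Ding, Y. Ma, D. Wang (2026). On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822.
- L. Zhu, M. Ding, V. Aggarwal, J. Xu, D. Wang (2023). Improved analysis of sparse linear regression in local differential privacy model. arXiv:2310.07367.

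## A Proof of Theorem 3

The first lemma is a perturbed form of the usual RIP analysis of OMP (Wang and Shim, 2012).

**Lemma 6 [Stability of OMP].** *Let $\eta=\min\{1/(4s),\ a/(8+16B\sqrt s)\}$ and $S\subsetneq S_*$. If $\hat\gamma$ and $\hat\Sigma_{\cdot S}$ have entrywise error at most $\eta$, the next selected feature lies in $S_*\setminus S$.*

*Proof.* Let $S'=S_*\setminus S$ and $\alpha'=(\alpha_*)_{S'}$. Put $\beta=\Sigma_{SS}^{-1}\gamma_S$, and let $P^\perp$ project onto the orthogonal complement of the columns in $S$. The exact residual correlations are

$$
c=\gamma-\Sigma_{\cdot S}\beta=X^TP^\perp(X_{S'}\alpha'+\epsilon)/n .
$$

The noise $\epsilon$ contributes at most $\sqrt{1+\zeta}\,a/20\le a/16$ to each entry. For $j\notin S_*$, the Schur complement of $\Sigma_{SS}$ in the principal submatrix on $S_*\cup\{j\}$ has eigenvalues in $[1-\zeta,1+\zeta]$. Hence

$$
\max_{l\in S'}|c_l|-|c_j|\ \ge\ \frac{(1-\zeta)\|\alpha'\|}{\sqrt{|S'|}}-\zeta\|\alpha'\|-\frac a8\ \ge\ \frac{5a}8 .
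$$

Since $\|\beta\|\le B/\sqrt{1-\zeta}\le2B$, the vector $\tilde c=\hat\gamma-\hat\Sigma_{\cdot S}\beta$ satisfies $\|\tilde c-c\|_\infty\le\eta(1+2B\sqrt s)\le a/8$. As $c_S=0$, we also have $\|\tilde c_S\|\le a\sqrt s/8$.

Next, $\hat c=\tilde c-\hat\Sigma_{\cdot S}\hat\Sigma_{SS}^{-1}\tilde c_S$. Here $\|\hat\Sigma_{SS}^{-1}\|\le(1-\zeta-s\eta)^{-1}\le2$, and $\|\hat\Sigma_{lS}\|\le\zeta+\sqrt s\,\eta\le1/(2\sqrt s)$ for $l\notin S$. Thus $|\hat c_l-c_l|\le a/4$ for all $l\notin S$, which is less than half the gap. ∎

It remains to show that all estimates have error at most $\eta$. Each concentration bound below fails with probability at most $p^{-4}$, and we use $O(sp^2)$ of them.

**Sampling.** By Hoeffding's inequality without replacement, every group's averages of $x_lx_j$ and $yx_j$ are within $O(B^2\sqrt{\log p/n_0})$ of $\Sigma_{lj}$ and $\gamma_j$. This holds for all indices at once, so adaptive selection does not affect it.

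**DECOY.** The Gaussian error is $O(B^2\sqrt{pK\log p}/(rn_0))$ per entry. For $\hat\gamma$, the same bound holds with $K=1$. This proves part 1.

**PAD.** We first show that all masks are smooth with high probability. Fix $b$ and put $q_l=\binom Kh^{-1/2}\sum_{J\ni l}G_Jb_J$. The linear map $G\mapsto(q_l)_{l\in\mathcal K}$ has a Gram matrix with diagonal $h/K$ and constant nonnegative off-diagonal entries.

Since $\sum_lq_l=hq(b)$, the vector with entries $E_l=q_l-(h/K)q(b)$ is the projection of $(q_l)$ orthogonal to the all-ones vector. So $G\mapsto E$ has rank at most $K$ and norm at most $\sqrt{h/K}$. A standard Gaussian vector in $\mathbb R^K$ has norm above $3\sqrt K$ with probability at most $e^{-2K}$, and the shift of $G$ has norm at most $1$. A union bound gives $\|E\|^2\le16h$ for all $b$, except with probability $e^{-K}$.

Now $q(b^{\oplus l})=(1-2h/K)q(b)-2E_l$, with $0\le1-2h/K\le1$. Therefore $|\bar q(b)-\bar q(b^{\oplus l})|\le2h/K+2|E_l|$, and the sum of squares is at most $8h^2/K+128h\le132h$. Because $K\ge\lambda^{-2}\ge100\log p$, all masks are smooth except with probability $ne^{-K}\le p^{-98}$. We may thus analyze PAD without its smoothness test.

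Condition on the history before the call. By (2) and $\mathbb E\,b_k(x_i)=x_{ik}/B$, the variables $(B/\kappa)\,\bar q(b(x_i))\,x_{ij}$ have means $x_{ik}x_{ij}$. They are independent over the group and bounded by $B^2/\kappa$. The error relative to the group average is therefore

$$
O\Big(\frac{B^2}{\kappa}\sqrt{\frac{\log p}{n_0}}+\frac{B^2\sqrt{p\log p}}{r\kappa n_0}\Big).
$$

Since $\Pr[|N+t|\le1]\ge0.47$ for $t\in[0,1]$, we have $\kappa\ge0.47\,\theta\ge\frac\lambda4\sqrt{h/K}\ge1/(4\sqrt p)$. Both terms are thus small enough once $n_0$ is a large constant multiple of $\sqrt p\log p/(\mu\kappa)$. The condition in part 2 ensures this. ∎

## B Proof of Theorem 4

We write $A\lesssim A'$ if $A\le\Gamma^CA'$ for an absolute constant $C$. Set

$$
L=3\log p,\qquad \tau^2=\min\{L,\sqrt L/r\},\qquad \sigma^2=1+\tau^2 .
$$

Then $\tau^2\ge2$, and each of $\sigma^2$, $e^{\sigma^2r^2}$, $e^{r\sqrt L}$ and $e^{L/\tau^2}$ is $\lesssim1$. We always apply Lemma 1(b) and (c) with $t=\sqrt{10L}$.

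The transcript $T$ consists of the server's coins and the concatenated answers $Z\in\mathbb R^D$. It determines every $F_i$. Given the coins and the data, $Z$ has density $\phi(\xi)$, where $\phi$ is the standard Gaussian density and $\xi=Z-\sum_iF_i(z_i)$. The letter $g$ denotes a fresh standard Gaussian vector in $\mathbb R^D$. For $\omega\in\mathbb R^D$, define

$$
H_i(z,\omega)=\exp\big(\langle F_i(z),\omega\rangle-\sigma^2\|F_i(z)\|^2/2\big).
$$

### B.1 A hybrid argument for adaptive Gaussian sums

**Lemma 7.** *Let $Q$ and $P=(1+\chi)Q$ be laws on a finite set of records, with $|\chi|\le1$. Put $\Delta_i(\omega)=\mathbb E_{z\sim Q}[\chi(z)H_i(z,\omega)]$. For any noisy-sum protocol, the laws of $T$ under data from $P^n$ and $Q^n$ satisfy*

$$
\mathrm{TV}\le\frac1{20}+\Gamma^C\sum_i\mathbb E_Q|\Delta_i(\xi+\tau g)|,
$$

*where $\mathbb E_Q$ refers to the run on $Q^n$.*

*Proof.* Let $M=e^{3L}$, $\bar\Delta_i=\min\{|\Delta_i|,M\}$ and $\tilde\tau^2=\tau^2-\tau^{-2}$, so that $\tilde\tau\ge\tau/2$. For fixed $T$ and a threshold $\delta>0$ chosen later, define

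$$
\beta_i(\omega)=\mathbb E_g\bar\Delta_i(\omega+\tau g),\qquad
\tilde\beta(\omega)=\frac1n\sum_i\mathbb E_g\bar\Delta_i(\omega+\tilde\tau g),
$$

$$
\psi(\omega)=\Pr_g[\tilde\beta(\omega+g/\tau)\le\delta].
$$

Adding the variances gives

$$
\beta(\omega):=\frac1n\sum_i\beta_i(\omega)=\mathbb E_g\,\tilde\beta(\omega+g/\tau). \tag{3}
$$

**Step 1: If $\psi(\omega)\ge e^{-12L}$, then $\beta(\omega)\lesssim\delta+e^{-2L}$.** Let $\mathcal A=\{g:\tilde\beta(\omega+g/\tau)\le\delta\}$. We use the Gaussian concentration inequality (Maurey, 1991)

$$
\Pr[g\in\mathcal A]\,\Pr[\operatorname{dist}(g,\mathcal A)\ge t]\le e^{-t^2/4}.
$$

Except with probability $e^{-5L}$, it places $g$ within $9\sqrt L$ of some $g'\in\mathcal A$. The Gaussian averages that define $\tilde\beta(\omega+g/\tau)$ and $\tilde\beta(\omega+g'/\tau)$ then differ by a standardized shift of norm at most $18\sqrt L/\tau^2$. Lemma 1(c) gives $\tilde\beta(\omega+g/\tau)\le e^{O(L/\tau^2)}\delta+e^{-2L}$. The exceptional values of $g$ contribute at most $Me^{-5L}=e^{-2L}$ to (3).

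**Step 2: Interpolation.** For $\vartheta\in[0,1]$, let $P_\vartheta=(1+\vartheta\chi)Q$ and

$$
\pi_\vartheta(T)=\mathbb E_{(z_1,\dots,z_n)\sim P_\vartheta^n}[\phi(\xi)\psi(\xi)].
$$

This is at most the density of $T$ under $P_\vartheta^n$. Put $\xi^i=\xi+F_i(z_i)$, which for fixed $T$ does not involve $z_i$. Shifting $g$ by $\tau F_i(z)$ in the definition of $\psi$ yields

$$
(\phi\psi)(\xi^i-F_i(z))=\phi(\xi^i)\,\mathbb E_g\big[\mathbf 1\{\tilde\beta(\xi^i+g/\tau)\le\delta\}\,H_i(z,\xi^i-\tau g)\big].
$$

By the product rule,

$$
\partial_\vartheta\pi_\vartheta=\sum_i\mathbb E_{z_{-i}}\Big[\phi(\xi^i)\,\mathbb E_g\big[\mathbf 1\{\tilde\beta(\xi^i+g/\tau)\le\delta\}\,\Delta_i(\xi^i-\tau g)\big]\Big].
$$

Here $\phi(\xi^i)$ is the transcript density in the run where client $i$ contributes zero. Write $\mathbb E^{(i)}$ for expectation in that run, and let $Y_i=\min\{\beta_i(\xi^i),M\psi(\xi^i)\}$. Since $|\Delta_i|\le\bar\Delta_i+\Delta_i^2/M$,

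$$
\int|\partial_\vartheta\pi_\vartheta|\le\sum_i\mathbb E^{(i)}\big[Y_i+\Delta_i(\xi^i-\tau g)^2/M\big].
$$

In that run, $(\xi^i-\tau g)/\sigma$ is a standard Gaussian sequence for which $F_i$ is predictable. By Jensen's inequality and Lemma 1(a), the second term has mean at most $e^{\sigma^2r^2}/M$.

The likelihood ratio of that run to the actual run on $P_\vartheta^n$ is $\exp(-\langle F_i(z_i),\xi\rangle-\|F_i(z_i)\|^2/2)$. Lemma 1(c) therefore moves all terms to the actual run:

$$
\int|\partial_\vartheta\pi_\vartheta|\lesssim\mathbb E\sum_iY_i+ne^{-2L}. \tag{4}
$$

**Step 3: A pointwise bound on $\sum_iY_i$.** Recall that $\|\xi^i-\xi\|\le r$.

*Case A: $\psi(\xi)<e^{-12L}$.* Cauchy–Schwarz and Lemma 1(a) give $\psi(\xi^i)\le e^{\tau^2r^2/2}\psi(\xi)^{1/2}$. Hence $Y_i\lesssim e^{-3L}$.

*Case B: $\psi(\xi)\ge e^{-12L}$.* Lemma 1(c) gives $\beta_i(\xi^i)\lesssim\beta_i(\xi)+e^{-2L}$, and Step 1 bounds $\sum_i\beta_i(\xi)$.

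In both cases, $\sum_iY_i\lesssim n(\delta+e^{-2L})$.

**Step 4: Conclusion.** Integrating (4) over $\vartheta$ gives $\int|\pi_1-\pi_0|\le\Gamma^{C_1}n(\delta+e^{-2L})$, where $C_1$ does not depend on $\delta$. For $\delta=1/(40n\Gamma^{C_1})$, this is at most $1/20$.

Both transcript densities dominate $\min\{\pi_0,\pi_1\}$. Thus $\mathrm{TV}\le\frac1{20}+1-\int\pi_0$. By Markov's inequality and (3),

$$
1-\int\pi_0=\mathbb E_Q[1-\psi(\xi)]\le\frac{\mathbb E_Q\beta(\xi)}\delta\le40\,\Gamma^{C_1}\sum_i\mathbb E_Q|\Delta_i(\xi+\tau g)|.\qquad∎
$$

### B.2 The hard instances

Let $m=\lfloor(p-s+2)/2\rfloor$ and $\rho=\zeta/2$. From signs $u,v,w\in\{\pm1\}^m$, $e\in\{\pm1\}^{p-2m}$ and $y_0\in\{\pm1\}$, form the record

$$
x=\Big(\frac{u-\rho v}{\sqrt{1+\rho^2}},\ w,\ e\Big),\qquad y=\frac{y_0+e_1+\dots+e_{s-2}}s .
$$

Its entries lie in $[-2,2]$, and it determines the signs. For $k,j\in[m]$, we use three laws:

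- $U$ makes all signs independent and uniform.
- $Q_k=(1+y_0u_k)U$ is $U$ conditioned on $y_0=u_k$.
- $P_{kj}=(1+v_kw_j)Q_k$ is $Q_k$ conditioned on $w_j=v_k$.

Under $P_{kj}$,

$$
sy=\sqrt{1+\rho^2}\,x_k+\rho\,x_{m+j}+e_1+\dots+e_{s-2}.
$$

This is a noiseless $s$-sparse model whose smallest coefficient is $\rho/s\ge a$. The matrix $\mathbb E\,xx^T$ is within $\rho$ of the identity in operator norm. Since $n\ge\log^2p$, Hoeffding's inequality puts all entries of $\Sigma$ within $\rho/(s+1)$ of their means with probability $1-o(1)$. On that event the dataset is admissible.

### B.3 Scores that a client can compute

Let $\Delta_{ikj}$ be the function $\Delta_i$ of Lemma 7 for $Q=Q_k$ and $\chi=v_kw_j$.

**Lemma 8.** *There are scores $I_{ik}\ge0$, determined by $F_i$, that start at zero, do not decrease as queries are added, and satisfy:*

1. *$I_{ik}\lesssim r^2$.*
2. *$\sum_kI_{ik}\le\mathsf S$, where $\mathsf S=dr^2$ for average degree at most $d$, and $\mathsf S\lesssim r^2$ for single-query protocols.*
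3. *$\mathbb E_{Q_k}\sum_j\Delta_{ikj}(\xi+\tau g)^2\lesssim\mathbb E_{Q_k}I_{ik}+e^{-2L}$.*

*Proof.* **Case A: average degree at most $d$.** Let $z'$ be $z$ with $v_k$ flipped, and define

$$
I_{ik}=\tfrac14\,\mathbb E_{z\sim U}\|F_i(z)-F_i(z')\|^2 .
$$

Property 1 is immediate. Fixing all signs other than $v$ gives a cube, so property 2 follows from Definition 2.3.

The flip preserves $Q_k$. Hence $\Delta_{ikj}(\omega)=\frac12\mathbb E_{z\sim Q_k}[v_kw_j(H_i(z,\omega)-H_i(z',\omega))]$. The functions $v_kw_j$, $j\in[m]$, are orthonormal under $Q_k$, and $Q_k\le2U$. By Bessel's inequality, property 3 will follow if, for each fixed $z$,

$$
\mathbb E(H-H')^2\lesssim\mathbb E\|F-F'\|^2+e^{-2L}. \tag{5}
$$

Here $F=F_i(z)$, $H=H_i(z,\xi+\tau g)$, and primes refer to $z'$.

Factor $H=\mathcal E\mathcal G$, where

$$
\mathcal E=e^{\langle F,\xi\rangle-\|F\|^2/2},\qquad \mathcal G=e^{\tau\langle F,g\rangle-\tau^2\|F\|^2/2}.
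$$

By Lemma 1(b), $\max\{\mathcal E,\mathcal E'\}\lesssim1$ outside an event of probability at most $2e^{-5L}$ that does not depend on $g$. Lemma 1(a) gives $\mathbb EH^4,\mathbb EH'^4\lesssim1$. By Cauchy–Schwarz, the exceptional event contributes $\lesssim e^{-2L}$ to (5).

The map $c\mapsto e^{\langle c,g\rangle-\|c\|^2/2}$ into $L^2(g)$ has a derivative of squared norm at most $(1+\|c\|^2)e^{\|c\|^2}$. So $\mathbb E_g(\mathcal G-\mathcal G')^2\lesssim\|F-F'\|^2$, and also $\mathbb E_g\mathcal G^2\lesssim1$. Outside the exceptional event, it follows that

$$
\mathbb E_g(H-H')^2\lesssim(\log\mathcal E-\log\mathcal E')^2+\|F-F'\|^2\lesssim\langle F-F',\xi\rangle^2+\|F-F'\|^2 .
$$

Since $F-F'$ is predictable, $\mathbb E\langle F-F',\xi\rangle^2=\mathbb E\|F-F'\|^2$. This proves (5).

**Case B: single-query protocols.** Define $I_{ik}=\sum_j\mathbb E_g\Delta_{ikj}(\sigma g)^2$. The function $\Delta_{ikj}$ reads only the coordinates of the round in which client $i$ is queried. That round's noise is drawn after the query is fixed. Hence the left side of property 3 equals $\mathbb E_{Q_k}I_{ik}$.

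Under $U$, the functions $(1+y_0u_k)v_kw_j$ have squared norm $2$ and are orthogonal to one another and to constants. Bessel's inequality gives

$$
\sum_kI_{ik}\le2\,\mathbb E_{z\sim U}\mathbb E_g(H_i(z,\sigma g)-1)^2\le2(e^{\sigma^2r^2}-1)\lesssim r^2 ,
$$

which proves properties 1 and 2. ∎

### B.4 Completing the proof

Let $\bar I_k=\frac1n\sum_iI_{ik}$ and $\iota=m/(n^2\Gamma^{C_2})$, for a large absolute constant $C_2$. Note that $\iota\ge e^{-2L}$ for large $p$.

Fix $k$. Modify the protocol so that it halts just before any round whose queries would make $\bar I_k>\iota$. The modified protocol belongs to the same class and has $\bar I_k\le\iota$ in every run. Let $\mathrm{TV}_j$ be the distance between its transcript laws under $P_{kj}^n$ and $Q_k^n$. Lemmas 7 and 8 and Cauchy–Schwarz give

$$
\frac1m\sum_j\mathrm{TV}_j\le\frac1{20}+\Gamma^Cn\sqrt{\frac{\iota+e^{-2L}}m}\le\frac1{10}.
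$$

Let $E_j$ be the event that it does not halt early and outputs the support of $P_{kj}$. These events are disjoint, so their probabilities under $Q_k^n$ sum to at most one. The average over $j$ of the probability of $E_j$ under $P_{kj}^n$ is therefore at most $1/m+1/10$.

Now draw $k$ and $j$ uniformly, and run the original protocol on $P_{kj}^n$. It agrees with the modified protocol unless $\bar I_k>\iota$. Since it is successful,

$$
\Pr[\text{the data are admissible and }\bar I_k>\iota]\ \ge\ \frac23-o(1)-\frac1m-\frac1{10}\ \ge\ \frac12 . \tag{6}
$$

By (6) and property 1, $\iota\lesssim r^2$. Thus $p\lesssim n^2\mu^2$, which is the first term of the theorem.

For the second term, let client $i$ guess index $l$ with probability $I_{il}/\mathsf S$, and abstain otherwise. It also abstains on any messages that violate property 2. By (6), for some $i$, the probability that the data are admissible and the guess equals $k$ is at least $\iota/(2\mathsf S)$.

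Definition 2.2 extends from events to $[0,1]$-valued functions by integrating over level sets. Under $R_i$, the guess is independent of $k$. The same probability is therefore at most $\Lambda/m+p^{-2}\le2\Lambda/m$. Combining the two bounds,

$$
\Lambda\ \ge\ \frac{m\iota}{4\mathsf S}=\frac{m^2}{4\,\Gamma^{C_2}n^2\,\mathsf S}.
$$

Since $m\ge p/3$, substituting the two values of $\mathsf S$ from Lemma 8 proves both statements of Theorem 4. ∎
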